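# A Minimum-Principle Proof of the Equivalence of Stability Notions and Lyapunov Inequalities for Discrete-Time Linear Systems with i.i.d. Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with finite-dimensional discrete-time linear systems whose coefficient matrices are independent and identically distributed (i.i.d.) and have square-integrable entries. Hosoe and Hagiwara proved that asymptotic, exponential and quadratic stability of such systems in the second moment are equivalent to each other and to a Lyapunov inequality. A short proof of this theorem is given under the same assumptions. The system is first started from an eigenvector for the smallest eigenvalue of a candidate Lyapunov matrix, which yields a minimum principle. The Lyapunov matrix then exists because an injective linear map of a finite-dimensional space into itself is surjective. This step needs no uniform decay estimate, no spectral radius and no sum over time. The argument also shows that the system is stable as soon as, for each nonzero initial state, the second moment falls below its initial value once.

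## I. Introduction

Linear systems with randomly varying coefficients arise from multiplicative noise, random switching and random sampling. Their analysis by linear matrix inequalities (LMIs) rests on the fact that stability in the second moment can always be certified by a constant Lyapunov matrix, provided that the coefficients are i.i.d. and square integrable. Hosoe and Hagiwara [1, Theorems 1–3] established this by showing that three stability notions and two forms of the Lyapunov inequality are all equivalent. The purpose of this paper is to give a simpler proof of that equivalence.

The only substantial step is to obtain the Lyapunov matrix from the convergence of second moments. The closely related earlier studies first derive a decay estimate that is uniform in the initial state, and then sum second moments over time. In [1], asymptotic stability is upgraded to exponential stability by decomposing the initial state and cutting time into blocks, and the Lyapunov matrix is a limit of weighted sums. A shorter route passes through the spectral radius of the map $P\mapsto E[A^TPA]$ and its Neumann series. This operator approach goes back at least to De Koning [2], and recent accounts are [3, Section 5] for the spectral criterion and [4, Lemma 2.9] for the whole argument with scalar multiplicative noise. The shortest construction known to us is a finite telescoping sum, used by Ogura and Martin [5, Proposition 5.5] for bounded coefficients.

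The present proof omits both the uniform estimate and the summation. We show from a single initial state that a quadratic form which does not increase in the mean is nonnegative. This one fact gives the uniqueness, the existence and the positivity of the solution of the Lyapunov equation. It also requires only a seemingly much weaker hypothesis than convergence.

The pattern of this argument is classical. Deducing solvability from a maximum principle is the usual treatment of the discrete Dirichlet problem, and it belongs to Collatz's theory of problems of monotone kind [6]. Schneider [7] connected M-matrices with Lyapunov's theorem through Perron–Frobenius theory. Positivity of $(\mathrm{id}-T)^{-1}$ is likewise a known stability criterion for positive operators $T$; see Glück and Mironchenko [8]. Decrease after a state-dependent number of steps is a familiar hypothesis for Markov chains [9]. Our contribution is the direct derivation of the minimum principle from such a hypothesis (Lemma 2), together with the resulting proof of the theorem in [1].

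Section II describes the system and the stability notions. Section III proves the equivalence. Section IV recovers the characterization of the convergence rate and compares the proof with the earlier ones. No result from the references is used in any proof.

Throughout, $\mathbf N_0$ is the set of non-negative integers and $\|\cdot\|$ is the Euclidean norm. The space of real symmetric $n\times n$ matrices is $\mathbf S^{n\times n}$, and $\mathbf S^{n\times n}_+$ is its subset of positive definite matrices. We write $P\ge Q$ (resp. $P>Q$) when $P-Q$ is positive semidefinite (resp. positive definite). The extreme singular values of $P$ are $\sigma_{\min}(P)$ and $\sigma_{\max}(P)$, and $E[\cdot]$ stands for expectation.

## II. Linear Systems with i.i.d. Dynamics and Their Stability

### A. System Description

Let $(\xi_k)_{k\in\mathbf N_0}$ be a sequence of random vectors, and let $A(\cdot)$ be a measurable map with values in $\mathbf R^{n\times n}$. We study the system

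$$
x_{k+1}=A(\xi_k)x_k \tag{1}
$$

with a deterministic initial state $x_0\in\mathbf R^n$, under the two assumptions of [1].

**Assumption 1.** The vectors $\xi_0,\xi_1,\ldots$ are independent and have a common distribution.

**Assumption 2.** Every entry of $A(\xi_0)$ has a finite second moment.

A product of two square-integrable random variables is integrable. Hence

$$
\mathcal L(P):=E[A(\xi_0)^TPA(\xi_0)] \tag{2}
$$

defines a linear map of $\mathbf S^{n\times n}$ into itself. Clearly, $P\ge0$ implies $\mathcal L(P)\ge0$. Assumption 1 will enter only through the following standard identity, in which $P$ may be indefinite.

**Lemma 1.** Under Assumptions 1 and 2, $E[\|x_k\|^2]$ is finite for all $x_0$ and $k$, and

$$
E[x_{k+1}^TPx_{k+1}]=E[x_k^T\mathcal L(P)x_k]\qquad(\forall P\in\mathbf S^{n\times n}). \tag{3}
$$

*Proof.* Suppose that $E[\|x_k\|^2]<\infty$, as is true for $k=0$. In each term of

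$$
x_{k+1}^TPx_{k+1}=\sum_{i,j=1}^n\big(A(\xi_k)^TPA(\xi_k)\big)_{ij}\,\big(x_kx_k^T\big)_{ij},
$$

the two factors are integrable. They are also independent, because $x_k$ is a function of $\xi_0,\ldots,\xi_{k-1}$. The term is therefore integrable, with expectation $\mathcal L(P)_{ij}E[(x_kx_k^T)_{ij}]$. This gives (3), and the choice $P=I$ continues the induction. ∎

### B. Stability Notions

The following notions are those of [1].

**Definition 1 (Asymptotic Stability).** We call (1) *asymptotically stable in the second moment* if it has two properties. First, for every $\epsilon>0$ there is $\delta>0$ such that $\|x_0\|^2\le\delta$ implies $E[\|x_k\|^2]\le\epsilon$ for all $k\in\mathbf N_0$. Second, it is *attractive*:

$$
\lim_{k\to\infty}E[\|x_k\|^2]=0\qquad(\forall x_0\in\mathbf R^n). \tag{4}
$$

**Definition 2 (Exponential Stability).** We call (1) *exponentially stable in the second moment* if, for some $a>0$ and $\lambda\in(0,1)$,

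$$
\sqrt{E[\|x_k\|^2]}\le a\|x_0\|\lambda^k\qquad(\forall k\in\mathbf N_0,\ \forall x_0\in\mathbf R^n). \tag{5}
$$

**Definition 3 (Quadratic Stability).** We call (1) *quadratically stable* if, for some $P\in\mathbf S^{n\times n}_+$ and $\lambda\in(0,1)$,

$$
E[x_{k+1}^TPx_{k+1}]\le\lambda^2E[x_k^TPx_k]\qquad(\forall k\in\mathbf N_0,\ \forall x_0\in\mathbf R^n). \tag{6}
$$

## III. Equivalence of Stability Notions and Lyapunov Inequalities

### A. Minimum Principle

We need only the following consequence of attractivity, in which the time $k$ may depend on $x_0$:

$$
\text{for every }x_0\text{ with }\|x_0\|=1,\text{ there is }k\in\mathbf N_0\text{ with }E[\|x_k\|^2]<1. \tag{7}
$$

**Lemma 2.** Let Assumptions 1 and 2 and condition (7) hold. If $P\in\mathbf S^{n\times n}$ satisfies $P\ge\mathcal L(P)$, then $P\ge0$.

*Proof.* Let $\mu$ be the smallest eigenvalue of $P$. Start the system from a corresponding unit eigenvector $x_0$, and take $k$ from (7). By (3), $E[x_j^TPx_j]$ is non-increasing in $j$. Together with $P\ge\mu I$, this gives

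$$
\mu=x_0^TPx_0\ \ge\ E[x_k^TPx_k]\ \ge\ \mu\,E[\|x_k\|^2]. \tag{8}
$$

Since $E[\|x_k\|^2]<1$, it follows that $\mu\ge0$. ∎

### B. Equivalence Theorem

In the next theorem, the equivalence of 3)–8) comprises Theorems 1–3 and Corollary 1 of [1]. Conditions 1) and 2) come with the proof.

**Theorem 1.** For the system (1) under Assumptions 1 and 2, each of the conditions below implies all the others.

1) Condition (7) holds.
2) Some $P\in\mathbf S^{n\times n}_+$ satisfies $P-\mathcal L(P)=I$.
3) Some $P\in\mathbf S^{n\times n}_+$ satisfies $P-\mathcal L(P)>0$.
4) Some $P\in\mathbf S^{n\times n}_+$ and $\lambda\in(0,1)$ satisfy $\lambda^2P-\mathcal L(P)\ge0$.
5) The system is quadratically stable.
6) The system is exponentially stable in the second moment.
7) The system is asymptotically stable in the second moment.
8) The system is attractive.

*Proof.* 1⇒2: If $P-\mathcal L(P)=0$, then Lemma 2 applies to both $P$ and $-P$, so that $P=0$. The linear map $P\mapsto P-\mathcal L(P)$ of the finite-dimensional space $\mathbf S^{n\times n}$ into itself is thus injective, and hence surjective. Take $P$ with $P-\mathcal L(P)=I$. Lemma 2 gives $P\ge0$, and therefore $P=I+\mathcal L(P)\ge I$.

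2⇒3: This holds because $I>0$.

3⇒4: Choose $\eta\in(0,1)$ so small that $P-\mathcal L(P)\ge\eta P$, and put $\lambda=\sqrt{1-\eta}$.

4⇒5: Substituting $\mathcal L(P)\le\lambda^2P$ into (3) gives (6).

5⇒6: Iterating (6) gives

$$
\sigma_{\min}(P)E[\|x_k\|^2]\le E[x_k^TPx_k]\le\lambda^{2k}\sigma_{\max}(P)\|x_0\|^2,
$$

which is (5) with $a=\sqrt{\sigma_{\max}(P)/\sigma_{\min}(P)}$.

6⇒7: Inequality (5) implies (4), and we may take $\delta=\epsilon/a^2$.

7⇒8⇒1: Both implications are immediate from the definitions. ∎

Condition 1) asks for no rate, no margin and no time common to different initial states. Its sufficiency depends on independence. For example, let $n=1$ and $\xi_k=\xi_0$ for all $k$, and let $A(\xi_0)$ equal $2$ with probability $1/8$ and $0$ otherwise. For $|x_0|=1$ and $k\ge1$, we have $E[x_k^2]=4^k/8$. Thus (7) holds with $k=1$, although the second moment diverges.

## IV. Convergence Rate and Relation to Earlier Proofs

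### A. Evaluation of the Convergence Rate

It is also observed in [1] that the inequality

$$
\lambda^2P-\mathcal L(P)\ge0 \tag{9}
$$

measures the speed of convergence. The present proof retains this information. For a fixed pair $(P,\lambda)$, inequality (9) implies (6) by (3). Conversely, (6) at $k=0$ is (9).

To treat the second moment itself, let $\lambda_*$ be the infimum of all $\lambda>0$ for which (5) holds with some $a>0$.

**Corollary 1.** Under Assumptions 1 and 2, $\lambda_*$ equals the infimum of all $\lambda>0$ for which (9) has a solution $P\in\mathbf S^{n\times n}_+$.

*Proof.* If (9) has such a solution, the computations in 4⇒5⇒6 give (5) with the same $\lambda$; they do not use $\lambda<1$. Hence $\lambda\ge\lambda_*$.

Conversely, let $\lambda>\lambda_*$, so that (5) holds with some rate $\lambda'<\lambda$. The system with coefficient $A(\xi_k)/\lambda$ has state $\lambda^{-k}x_k$ and is exponentially stable with rate $\lambda'/\lambda$. Theorem 1 applied to this system gives $P\in\mathbf S^{n\times n}_+$ with $P-\lambda^{-2}\mathcal L(P)>0$, which implies (9). ∎

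The infimum need not be attained. For the deterministic $2\times2$ Jordan block with eigenvalue $1/2$, we have $\lambda_*=1/2$, whereas $\|x_k\|\ge k\,2^{1-k}$ for $x_0=[0,1]^T$.

### B. Connections to Earlier Proofs

The implications from 2) onward in Theorem 1 are routine and are essentially those in [1]. We therefore compare only the passage from attractivity to a Lyapunov matrix, for the two routes that are already shorter than the one in [1].

*Case of the Spectral Argument:* As presented in [4], this route iterates (3) to obtain

$$
E[\|x_k\|^2]=x_0^T\mathcal L^k(I)x_0. \tag{10}
$$

It deduces $\mathcal L^k(I)\to0$, and then $\mathcal L^k\to0$ by an order argument. Complexification shows that the spectral radius of $\mathcal L$ is less than one. This ensures the convergence of $\sum_{k\ge0}\mathcal L^k(I)$, which is the Lyapunov matrix.

*Case of the Finite-Sum Argument:* The construction in [5] starts from exponential stability, but it can be adapted to the present setting and shortened. One derives (10) and passes from the convergence for each $x_0$ to a single time $N$ with $\mathcal L^N(I)<I$. One then sets $P=\sum_{k=0}^{N-1}\mathcal L^k(I)$, notes that $P\ge I$, and telescopes to get $P-\mathcal L(P)=I-\mathcal L^N(I)>0$.

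Both routes need a matrix representation of the $k$-step second moments, an estimate valid for all initial states at once, and a sum built from those matrices. None of these appears in Section III, where their place is taken by (8) and the rank–nullity theorem. Moreover, both routes obtain their uniform estimate from convergence, so neither applies as it stands under (7) alone. The finite sum also gives only the inequality in 3), while the present argument gives the equation in 2) and the uniqueness of its solution.

The sums do have advantages of their own. They provide a formula for $P$, and the construction in [5] covers moments of other orders. Our proof specifies $P$ as the solution of $n(n+1)/2$ linear equations and relies on the finite dimension of the space of quadratic forms.

## V. Conclusion

For finite-dimensional discrete-time linear systems with i.i.d. square-integrable coefficients, we derived the equivalence of three second-moment stability notions and the Lyapunov inequalities from a minimum principle. The same argument showed that a single decrease of the second moment from each nonzero initial state already implies stability, and it recovered the convergence rate. The LMI reformulation and the state feedback synthesis in [1] use the stability theory only through this equivalence, so they can be based on the present proof without change.
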